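# When Environments Rule Out Cancellation: Universal Designs for Nonlinear Invariant Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant causal prediction recovers the direct causes of a target $Y$ only if the effects of the interventions do not cancel. In nonlinear models this is ordinarily assumed, as a joint condition on the environments and the unknown mechanisms. We ask which finite sets of environments guarantee it for all mechanisms at once. For additive noise models under regularity conditions, we give an exact answer. Invariance identifies the parents for every graph and every non-saturating mechanism of $Y$ if and only if some zero-sum combination of the noise densities has a nonempty, bounded negative set. Otherwise there is a smooth mechanism, unbounded in every covariate, for which the empty set is invariant. With $d$ covariates and Gaussian noise, two environments suffice exactly when their noise covariances are strictly ordered, whereas the smallest sufficient design of mean shifts has $d+2$ environments. Stronger interventions can destroy the guarantee. Shrinking the noises one at a time by factors $\alpha_j$, which always suffices in linear models, suffices here exactly when $\sum_j(1-\alpha_j)<1$.

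## 1 Introduction

A covariate set $S$ is invariant if the conditional law of $Y$ given $X_S$ is the same in every environment. When the equation of $Y$ is left alone, the parent set $\mathrm{PA}(Y)$ is invariant, so the intersection of all invariant sets contains only parents [11]. Whether it contains every parent depends on the environments.

Patel [10] describes the invariant family under two activation assumptions. These require that sets omitting a parent, and sets containing a descendant, fail to be invariant. Intervening on the right variables does not ensure this, because a change in a covariate may average out before it reaches the conditional law of $Y$. Patel therefore adds a non-cancellation clause, which is regarded there as uncheckable. The experiments use an unbounded mechanism to satisfy the clause and a saturating one to violate it.

That experimental choice suggests a question. Suppose all we know about the mechanism of $Y$ is that it does not saturate. Can the environments be chosen in advance so that cancellation is impossible, and if so, which choices work? We call such a choice a *universal design*. Its existence is not evident, since finitely many environments must handle an infinite-dimensional class of mechanisms with no exceptional set.

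Our main result characterises the universal designs. Let $q_e$ be the density of the covariate noise in environment $e$. The design is universal if and only if there are numbers $c_e$ with $\sum_ec_e=0$ for which
$$
\Big\{n\in\mathbb R^d:\ \sum_e c_eq_e(n)<0\Big\}\quad\text{is nonempty and bounded.}
$$
The condition involves neither the graph nor the mechanisms. It also excludes from every invariant set the descendants on which $Y$ has an unbounded effect. When it fails, there is a model in which all $d$ covariates are parents and invariance finds none of them.

The condition can be evaluated for standard designs, and the answers differ from those of the linear theory. For instance, rescaling each Gaussian noise in its own environment always identifies the parents in a linear model [11]. If the common factor is $\alpha<1$, this design is universal exactly when $\alpha>1-1/d$. Mild interventions thus carry a guarantee that strong ones lack.

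Section 4 introduces the criterion and relates it to ancillary statistics. Section 5 shows that saturation has to be excluded and that, once it is, the criterion is necessary and sufficient. Section 6 derives the resulting environment counts and thresholds. Complete proofs are in the appendices.

## 2 Related Work

For linear Gaussian models, Peters, Bühlmann and Meinshausen [11, Theorem 2] give intervention schemes under which invariance identifies all parents. Wang, Hu, Bühlmann and Guo [13] obtain a nearly necessary and sufficient condition for linear models with additive interventions, by comparing weighted combinations of second moments across environments. Theirs is the closest antecedent of our criterion, which compares weighted combinations of densities.

Nonlinear invariant prediction is developed in [6]. The identification results of Gu, Fang, Bühlmann and Fan [5] and of Patel [10] assume nondegeneracy or activation for the model at hand. Montagna and Locatello [9] identify the whole graph of an invertible nonlinear model from two auxiliary environments, under faithfulness and a variability condition. Vollmer et al. [12] construct nonparametric path cancellations. To our knowledge, no necessary and sufficient condition on the environments alone has been given for nonlinear invariant prediction.

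Lyapunov's convexity theorem [7] supplies nontrivial events with equal probability under finitely many atomless laws; see also [3]. Maps that equalise two laws are studied in [2]. We need an equalising map that is smooth and tends to infinity, and such a map does not always exist. Our construction uses a penalisation device in the style of Ekeland [4]. The use of extreme values in our sufficiency proof is in the spirit of identification at infinity in econometrics [1].

## 3 Preliminaries

### 3.1 Additive noise models and designs

We consider acyclic structural equations
$$
X_j:=f_j(X,Y)+N_j\quad(1\le j\le d),\qquad Y:=f_Y(X_{\mathrm{PA}(Y)})+U,
$$
where $f_j$ depends only on the parents of $X_j$. The descendants of $Y$ among the covariates form the set $\mathrm{DE}(Y)$.

A *design* is a finite family $(q_e)_{e\in\mathcal E}$ of strictly positive, real-analytic probability densities on $\mathbb R^d$. In environment $e$ the vector $N$ has density $q_e$, and nothing else changes. Shifts and rescalings of Gaussian, logistic or Student noise are examples. The coordinates of $N$ may be dependent unless we say otherwise.

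All models are subject to the following assumption.

**Assumption 1 (Regularity).**

1. The mechanisms are continuous.
2. For $j\in\mathrm{DE}(Y)$, the map $x\mapsto f_j(x,y)$ is Lipschitz, uniformly in $y$.
3. $U$ is independent of $N$ and has density $\varphi=e^{-W}$, where $W\in C^1(\mathbb R)$ and $W'(u)\to\pm\infty$ as $u\to\pm\infty$.

Gaussian $U$ satisfies the third condition. Corollary 9 also covers heavier tails.

We write $\mathcal S_{\mathrm{inv}}$ for the family of sets $S$ such that $P_e(Y\mid X_S)$ has a version not depending on $e$. This is the criterion that [10] expresses through conditional mean embeddings. Non-descendants of $Y$ are functions of $N$, hence independent of $U$. This gives the familiar inclusion
$$
\{S:\ \mathrm{PA}(Y)\subseteq S,\ S\cap\mathrm{DE}(Y)=\emptyset\}\ \subseteq\ \mathcal S_{\mathrm{inv}}.\tag{1}
$$

### 3.2 Saturation

The relevant property of a mechanism is whether it reaches its extreme values.

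**Definition 1 (Non-saturating mechanism).** The mechanism $f_Y$ is *non-saturating* if, for every $T\subsetneq\mathrm{PA}(Y)$ and almost every $x_T$, the function $f_Y(x_T,\cdot)$ of the remaining parents fails to attain its supremum or fails to attain its infimum.

The class contains:

- every polynomial in which each parent appears;
- every continuous function that is strictly monotone in each parent;
- every continuous *coercive* function, meaning one with $f_Y(x)\to\infty$ as $|x|\to\infty$;
- every $g(\beta^\top x)$ with all $\beta_j\ne0$ and $g$ continuous with non-compact range.

The bounded link $g(z)=\tanh z+\frac12\sin2z$, which serves in [10] as the saturating example, has range $(-\frac32,\frac32)$. It is therefore non-saturating in our sense.

For descendants we use the total effect of $Y$. Let $\xi(n,y)$ be the covariate vector obtained from the structural equations when $N=n$ and $Y$ is set to $y$.

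**Definition 2 (Responsive descendant).** A descendant $j$ is *responsive* if $y\mapsto\xi_j(0,y)$ is unbounded.

In a linear model this says that the total effect of $Y$ on $X_j$ is nonzero.

## 4 The Tail Criterion

### 4.1 Definition

We first name the property to be characterised.

**Definition 3 (Universal design).** A design is *universal* if $\bigcap_{S\in\mathcal S_{\mathrm{inv}}}S=\mathrm{PA}(Y)$ in every model with non-saturating $f_Y$.

By (1), this is the same as requiring $\mathrm{PA}(Y)$ to be the unique minimal invariant set in every such model. The design is fixed first, and the graph and mechanisms may depend on it.

**Definition 4 (Tail contrast).** A *contrast* is a function $h=\sum_ec_eq_e$ with $\sum_ec_e=0$. It is a *tail contrast* if $\{h<0\}$ is nonempty and bounded.

A nonzero contrast integrates to zero, so it is negative somewhere. It is also real-analytic, so its zero set has Lebesgue measure zero [8]. A tail contrast is thus positive almost everywhere outside some ball.

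### 4.2 Relation to ancillary statistics

Call a Borel set *balanced* if it has the same probability under every $q_e$. Call a function *ancillary* if it has the same law under every $q_e$. If $X=N$ and $f_Y$ is ancillary, then the law of $Y$ does not vary and the empty set is invariant. The following lemma constructs smooth ancillary functions.

**Lemma 5 (Ancillary cut-off).** *Let $K\subset\mathbb R^d$ be empty or a closed ball of positive radius. Suppose every nonzero contrast is negative somewhere outside $K$. Then there is a smooth, compactly supported, ancillary function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $K$ and is not identically zero.*

*Proof sketch.* Pack almost all of space with disjoint balls, one of which is $K$. A large finite subfamily is nearly balanced, and shrinking a few of its balls balances it exactly. The hypothesis then allows all radii to grow simultaneously while balance is preserved. The growing unions are the superlevel sets of $\chi$. Appendix A gives the details. ∎

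Stacking cut-offs for larger and larger balls produces a coercive function. Tail contrasts are the only obstruction to doing so.

**Proposition 6 (Alternative).** *Every design has either a tail contrast or a smooth coercive ancillary function, and never both.*

## 5 Which Designs Identify the Parents

### 5.1 No design covers saturating mechanisms

Some restriction on $f_Y$ is unavoidable, however large the finite design is.

**Proposition 7 (Complete cancellation).** *For every design of product densities there is a model in which $f_Y$ is smooth and depends on all $d$ covariates, and all $2^d$ covariate sets are invariant.*

This is a smooth version of the classical consequence of Lyapunov's theorem. The mechanism in its proof attains both its maximum and its minimum, so Definition 1 excludes it.

### 5.2 Universality, under one condition

Once saturation is excluded, a single condition decides the question.

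**Theorem 8 (Characterisation of universal designs).** *The following are equivalent.*

- *(a) The design has a tail contrast.*
- *(b) In every model with non-saturating $f_Y$, every invariant set contains $\mathrm{PA}(Y)$ and contains no responsive descendant.*
- *(c) The design is universal.*

*If these fail, there is a model with $\mathrm{PA}(Y)=\{1,\dots,d\}$ and smooth coercive $f_Y$ in which the empty set is invariant.*

*Proof sketch.* If $S$ is invariant, then
$$
\sum_ec_e\,p_e(x_S,y)=p(y\mid x_S)\sum_ec_e\,p_e(x_S).
$$
The last sum integrates to zero. Hence, for a set of $x_S$ of positive measure, the left side is nonpositive whatever the value of $y$. If $S$ omits a parent or contains a responsive descendant, suitable extreme values of $y$ move the weight to large noise vectors. A tail contrast is positive there, which gives a contradiction. The converse follows from Proposition 6. Appendix B carries out the argument, including for sets that contain descendants. ∎

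**Corollary 9 (The invariant family).** *Suppose the design is universal, $f_Y$ is non-saturating, and every descendant is responsive. Then*
$$
\mathcal S_{\mathrm{inv}}=\{S:\ \mathrm{PA}(Y)\subseteq S,\ S\cap\mathrm{DE}(Y)=\emptyset\}.
$$
*Here the condition on $W$ may be replaced by the requirement that $U$ have a positive density and a characteristic function that is nonzero on a dense set.*

This is the family described in [10], with both activation assumptions now derived. The two assumptions can fail separately in an individual model. At the level of designs they are linked: a design that always activates the parents also activates every responsive descendant.

Responsiveness is not needed to identify the parents, but it cannot simply be deleted from Corollary 9. If $Y=U$, $X_1=Y+N_1$ and $X_2=X_1-Y+N_2$, then $\{2\}$ is invariant under every design.

## 6 Number and Strength of Environments

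### 6.1 Noise inflation

The smallest universal designs have two environments, whatever the value of $d$.

**Corollary 10 (Gaussian inflation).**

- *(i) The pair $\mathcal N(\mu_0,\Sigma_0)$, $\mathcal N(\mu_1,\Sigma_1)$ is universal if and only if $\Sigma_1-\Sigma_0$ is positive definite or negative definite.*
- *(ii) Let $q_0$ be a product of Gaussians. Let every other environment strictly increase the variances of a set of target noises, shift their means arbitrarily, and change nothing else. The design is universal if and only if every covariate is a target at least once.*

The interventions in [10] shift and inflate their targets, as in (ii). If they reach every covariate, both mechanisms used there have identifiable parents, including the bounded one. The experiments of [10] target only some covariates, so the corollary does not apply to them verbatim. It does show that boundedness alone does not force cancellation.

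### 6.2 One target at a time

Let $q_0$ be a product density, and let each other environment replace one of its factors. Write $G_j$ for the linear span of the functions $q_e/q_0-1$ over the environments that target $j$. These are functions of $n_j$ alone. For $g\in G_j$ put
$$
m(g):=-\inf_u g(u),\qquad t(g):=\liminf_{|u|\to\infty}g(u).
$$
Define the *cost* of covariate $j$ by
$$
\rho_j:=\inf\Big\{\frac{m(g)}{m(g)+t(g)}:\ g\in G_j\setminus\{0\},\ t(g)\ge0\Big\}.
$$
Each admissible $g$ has $0<m(g)<\infty$. The ratio is $0$ if $t(g)=\infty$, and $\rho_j=\infty$ if no $g$ is admissible.

**Theorem 11 (A shared budget).** *A single-target design is universal if $\sum_j\rho_j<1$, and is not universal if $\sum_j\rho_j>1$.*

Interventions that are adequate for each covariate separately can therefore be inadequate together.

**Corollary 12 (Two thresholds).**

- *(i) Let $q_0$ be a product of centred Gaussians. For each $j$, let one environment multiply $N_j$ by $\alpha_j>0$, where $\alpha_j\ne1$. The design is universal if and only if*
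$$\sum_{j:\ \alpha_j<1}(1-\alpha_j)<1 .$$
- *(ii) Let $q_0$ be a product of standard logistic densities. For each $j$, let two environments shift $N_j$ by $+\delta$ and $-\delta$, where $\delta>0$. The design is universal if $\cosh\delta>d-2$, and is not universal if $\cosh\delta<d-2$.*

Every design in (i) identifies the parents of a linear Gaussian model [11, Theorem 2(ii)], so that threshold is a nonlinear phenomenon. With two covariates, halving each standard deviation in turn already loses the guarantee. The threshold in (ii) points the other way: logistic shifts must grow like $\log d$.

### 6.3 Mean shifts

Let $\mu_e\in\mathbb R^d$ be at least two distinct points, and take $q_e=\mathcal N(\lambda\mu_e,I)$ with strength $\lambda>0$. Any common covariance reduces to this case, since invertible linear maps preserve the existence of a tail contrast. Let $P$ be the convex hull of the $\mu_e$. Let $k$ be the number of them that are not vertices of $P$, and let $\Delta$ be their minimum pairwise distance.

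**Theorem 13 (Critical strength).** *There is $\lambda^*\in[0,\infty]$ such that the design is universal for $\lambda<\lambda^*$ and is not universal for $\lambda>\lambda^*$. Moreover:*

- *(i) If some $\mu_e$ lies in the interior of $P$, then $\lambda^*=\infty$.*
- *(ii) Otherwise $\lambda^*\le\Delta^{-1}\sqrt{2\log\max(k,1)}$.*
- *(iii) The smallest universal design of this form has $d+2$ environments. With fewer, the empty set is invariant in a model with linear covariate mechanisms and a single parent, on which $Y$ depends quadratically.*
- *(iv) For the three vertices and three edge midpoints of an equilateral triangle of side $1$ in $\mathbb R^2$, $\lambda^*=\sqrt{8\log2}$.*

For means in general position, every mean is a vertex or an interior point. Such a design is therefore universal exactly when one mean is interior to the convex hull of the others. Part (iv) shows that finite positive thresholds occur for means in special position.

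## 7 Discussion

Theorem 8 divides the non-cancellation clause into a qualitative property of the mechanism and a condition on the noise densities. An experimenter who controls the interventions can check the second before collecting data.

The effect of intervention strength is distinct from the loss of overlap discussed in [10]. All our environments have full support. Beyond the thresholds of Corollary 12(i) and Theorem 13, some non-saturating mechanism gives $Y$ exactly the same law in every environment, so more data cannot help an invariance test. These negative results concern the invariance criterion. Methods that exploit other features of an additive noise model may still find the parents.

Three limitations remain. First, the results concern population laws. The proof detects non-invariance through extreme values of $Y$ and gives no margin that is uniform over the model class. Second, the mechanism constructed for the general converse is a smoothed staircase with flat regions, and the criterion for real-analytic or polynomial mechanisms may be weaker. The count $d+2$ is unaffected, since its lower bound uses a quadratic. Third, we have not determined whether the Lipschitz condition on descendants can be removed.

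## 8 Conclusion

A finite set of environments can exclude cancellation for all non-saturating mechanisms at once, and it does so exactly when it has a tail contrast. With Gaussian noise, one environment that inflates every variance, together with the reference environment, is enough. Mean shifts require $d+2$ environments, and single-target interventions must meet a budget shared among the covariates.

## A Proofs for Section 4

**Proof of Lemma 5.** Let $v=(v_1,\dots,v_p)$ be a basis of the space of contrasts. If $p=0$, every function is ancillary, so assume $p\ge1$. A Borel set $Z$ is balanced exactly when $\int_Zv=0$.

*Step 1: control balls.* For each unit vector $\theta\in\mathbb R^p$, the hypothesis gives $z\notin K$ with $\langle\theta,v(z)\rangle<0$. By compactness of the unit sphere, there are distinct points $z_1,\dots,z_I\notin K$ and $\eta>0$ with $\min_i\langle\theta,v(z_i)\rangle\le-3\eta$ for all unit $\theta$.

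Choose closed balls $D_i$ centred at the $z_i$, of a common volume $V>0$. Take them small enough to be disjoint from one another and from $K$, and to satisfy $|v-v(z_i)|\le\eta$ on $D_i$. Then
$$
\text{for every unit }\theta\text{ there is }i\text{ with }\langle\theta,v\rangle\le-2\eta\text{ on }D_i.\tag{2}
$$

*Step 2: a balanced union of balls.* By Vitali's covering theorem, the open complement of $K\cup\bigcup_iD_i$ is, up to a null set, a countable disjoint union of closed balls contained in it. The function $v$ is integrable with integral zero. Hence finitely many of these balls, together with $K$ and the $D_i$, have a union $Z$ with $|\int_Zv|<\eta V$.

For $t\in[0,V]^I$, let $Z_t$ be obtained by replacing each $D_i$ with the concentric ball of volume $V-t_i$. Put $G(t):=\int_{Z_t}v$, and let $t^*$ minimise the continuous function
$$
|G(t)|+\eta\sum_it_i .
$$
Comparison with $t=0$ gives $\sum_it_i^*<V$.

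Suppose $G(t^*)\ne0$. Apply (2) to $\theta=-G(t^*)/|G(t^*)|$, and increase the corresponding $t_i^*$ by a small $s>0$. This removes a shell of volume $s$ and lowers $|G|$ by at least $2\eta s-O(s^2)$. The penalty rises by only $\eta s$, contradicting minimality. So $Z_{t^*}$ is balanced.

*Step 3: growing the balls.* The set $Z_{t^*}$ is a finite disjoint union of closed balls, with centres $w_l$ and radii $r_l^*>0$. The map
$$
\Gamma(r):=\sum_l\int_{B(w_l,r_l)}v
$$
is smooth near $r^*$ and vanishes at $r^*$. Its partial derivative $\gamma_l:=\partial_l\Gamma(r^*)$ is the integral of $v$ over the $l$th sphere.

By (2), every unit $\theta$ has a negative inner product with some $\gamma_l$. The convex cone generated by the finitely many $\gamma_l$ is closed, so by separation it equals $\mathbb R^p$. Thus $D\Gamma(r^*)$ is onto. We can also write $-\sum_l\gamma_l=\sum_l\beta_l\gamma_l$ with $\beta_l\ge0$, so the kernel of $D\Gamma(r^*)$ contains the positive vector $(1+\beta_l)_l$.

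The implicit function theorem gives a smooth curve $r(s)$ with $r(0)=r^*$, $\Gamma(r(s))=0$ and $r_l'(0)=1+\beta_l$. Choose $\varepsilon>0$ so that, for $|s|\le2\varepsilon$, all $r_l(s)$ and $r_l'(s)$ are positive and the closed balls remain disjoint. The open sets $O_s:=\bigcup_lB(w_l,r_l(s))$ are then balanced.

*Step 4: the cut-off.* Let $\Theta$ be smooth, equal to $1$ on $(-\infty,0]$, strictly decreasing on $[0,\varepsilon]$, and equal to $0$ on $[\varepsilon,\infty)$. For $|s|<2\varepsilon$, define $\chi:=\Theta(s)$ on the spheres $|n-w_l|=r_l(s)$. Extend $\chi$ by $1$ inside these shells and by $0$ outside them.

Each $r_l$ has a smooth inverse, so $\chi$ is smooth. It has compact support and equals $1$ on the nonempty set $Z_{t^*}\supseteq K$. For $0\le u<1$ we have $\{\chi>u\}=O_s$, where $s\in(0,\varepsilon]$ solves $\Theta(s)=u$. These sets are balanced, so $\chi$ is ancillary. ∎

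**Proof of Proposition 6.** Suppose $h$ is a tail contrast with $\{h<0\}\subseteq\{|n|\le r\}$, and let $f$ be continuous and coercive. The set $\{f>\max_{|n|\le r}f\}$ is open and nonempty, and $h>0$ almost everywhere on it. It is therefore not balanced, and $f$ is not ancillary.

Suppose instead that there is no tail contrast. Every nonzero contrast then has an unbounded negative set, so Lemma 5 applies to every closed ball. Choose inductively closed balls $K_i$ centred at the origin, of radius at least $i$, and cut-offs $\chi_i$ for $K_i$, with $\operatorname{supp}\chi_i\subseteq K_{i+1}$. Put
$$
f:=\sum_{i\ge1}(1-\chi_i).
$$
The sum is locally finite, so $f$ is smooth and nonnegative.

If $\chi_i(n)>0$, then $\chi_l(n)=1$ for all $l>i$. If $\chi_i(n)<1$, then $\chi_l(n)=0$ for all $l<i$. It follows that
$$
\{f<i-u\}=\{\chi_i>u\}\qquad(i\ge1,\ 0\le u<1).
$$
The numbers $i-u$ cover $(0,\infty)$, and the sets on the right are bounded and balanced. Hence $f$ is coercive and ancillary. ∎

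## B Proofs for Section 5

**Proof of Proposition 7.** For each $j$, apply Lemma 5 with $K=\emptyset$ to the one-dimensional design formed by the $j$th factors. Its hypothesis holds because nonzero contrasts are negative somewhere. This gives a nonconstant smooth ancillary function $\chi_j$.

Take $X=N$ and $Y=\sum_j\chi_j(X_j)+U$. Given $X_S=x_S$, the variable $Y$ is the constant $\sum_{j\in S}\chi_j(x_j)$ plus independent terms whose laws do not depend on $e$. So every $S$ is invariant. ∎

**Proof of Theorem 8.** By (1), (b) implies (c).

If (a) fails, Proposition 6 gives a smooth coercive ancillary $f$. Take $X=N$ and $Y=f(X)+U$ with Gaussian $U$. Every covariate is a parent, $f$ is non-saturating, and the empty set is invariant. This proves that (c) implies (a), and also the final assertion.

It remains to show that (a) implies (b). Let $h=\sum_ec_eq_e$ be a tail contrast, with $h\ge0$ on $\{|n|>r\}$. Let $S$ be invariant, and let $R$ be its complement in $\{1,\dots,d\}$. We regard $\mathbb R^\emptyset$ as one point of unit mass.

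*Step 1: coordinates.* For $a\in\mathbb R^S$, $b\in\mathbb R^R$ and $y\in\mathbb R$, define $x=x(a,b,y)$ recursively in a topological order by
$$
x_j=a_j\quad(j\in S),\qquad x_j=f_j(x,y)+b_j\quad(j\in R).
$$
Put
$$
\nu_y(a,b):=\big(x_j-f_j(x,y)\big)_{j\le d},\qquad F(a,b):=f_Y(x_{\mathrm{PA}(Y)}).
$$
The continuous function $F$ does not involve $y$, because parents of $Y$ are not descendants. We use three properties.

- **(P1)** The $R$-block of $\nu_y(a,b)$ is $b$, and $\xi(\nu_y(a,b),y)=x(a,b,y)$.
- **(P2)** In the topological order, each coordinate of $\nu_y$ is the corresponding input coordinate plus a continuous function of earlier inputs. So $\nu_y$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Locally uniform limits of such maps have the same form.
- **(P3)** On each closed ball, the families $\{\nu_y\}_y$ and $\{\xi(\cdot,y)\}_y$ are uniformly equicontinuous. In particular, their oscillations on that ball are bounded uniformly in $y$.

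The first two are immediate. The third follows by induction along the topological order. Non-descendant coordinates are continuous and do not involve $y$. The mechanism of a descendant is Lipschitz in the earlier covariates, uniformly in $y$.

Since $N=\nu_Y(X_S,N_R)$, property (P2) shows that $(X_S,N_R,Y)$ has density
$$
q_e(\nu_y(a,b))\,\varphi(y-F(a,b))\tag{3}
$$
in environment $e$. Let $p_e(a)$ be the density of $X_S$, and put $H:=\sum_ec_ep_e$. Let $p(y\mid a)$ be the common conditional density of $Y$. For almost every $(a,y)$, invariance gives
$$
J(a,y):=\int h(\nu_y(a,b))\,\varphi(y-F(a,b))\,db=p(y\mid a)H(a),
$$
with the integral absolutely convergent.

Because $\int H=0$, the set $A:=\{H\le0\}$ has positive measure. By Fubini's theorem there is a set $\mathcal Y\subseteq\mathbb R$ of full measure such that
$$
\text{for each }y\in\mathcal Y,\qquad J(a,y)\le0\ \text{ for almost every }a\in A.\tag{4}
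$$

*Step 2: $\nu_y(0,0)$ is bounded in $y$.* Suppose not. By continuity in $y$, it is unbounded on $\mathcal Y$. Fix a bounded set $A_0\subseteq A$ of positive measure. By (P3), some $y\in\mathcal Y$ satisfies $|\nu_y(a,b)|>r$ for all $a\in A_0$ and $|b|\le r$. For $|b|>r$ the same inequality holds by (P1).

Hence $h\circ\nu_y\ge0$ on $A_0\times\mathbb R^R$. This function is nonzero almost everywhere, by (P2) and because the zero set of $h$ is null. So $J(a,y)>0$ for almost every $a\in A_0$, contradicting (4).

*Step 3: $S$ contains no responsive descendant.* For $j\in S$, property (P1) gives $\xi_j(\nu_y(0,0),y)=0$. The points $\nu_y(0,0)$ lie in a fixed ball by Step 2. By (P3), $\xi_j(0,y)$ is bounded in $y$.

*Step 4: $S$ contains every parent.* Suppose $\mathrm{PA}(Y)\not\subseteq S$. By Step 2, (P3) and the Arzelà–Ascoli theorem, there are sequences $y_i^\pm\to\pm\infty$ in $\mathcal Y$ along which $\nu_{y_i^\pm}$ converges locally uniformly to limits $\nu_\pm$. By (P2), $h\circ\nu_\pm\ne0$ almost everywhere.

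For fixed $a$ and $y$, the map $b\mapsto x_R(a,b,y)$ is onto $\mathbb R^R$. So $F(a,\cdot)$ has the same range as $f_Y(a_{S\cap\mathrm{PA}(Y)},\cdot)$. We can therefore fix $a\in A$ with all three of the following properties:

- $J(a,y_i^\pm)\le0$ for every $i$ and both signs;
- $h(\nu_\pm(a,b))\ne0$ for almost every $b$ and both signs;
- $F(a,\cdot)$ fails to attain its supremum or fails to attain its infimum.

Suppose the supremum is not attained, and put $M:=\max_{|b|\le r}F(a,b)$. There are $\varepsilon>0$ and a closed ball $B$ of positive radius on which $F(a,\cdot)\ge M+\varepsilon$. This ball lies in $\{|b|>r\}$.

The density $\varphi$ is eventually decreasing. So for large $y$,
$$
\varphi(y-F(a,b))\ge\varphi(y-M-\varepsilon)\ \text{ on }B,\qquad
\varphi(y-F(a,b))\le\varphi(y-M)\ \text{ on }\{|b|\le r\}.
$$
The function $h$ is bounded below, and the integrand of $J$ is nonnegative for $|b|>r$. Hence, for a constant $C$ and all large $i$,
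$$
\frac{J(a,y_i^+)}{\varphi(y_i^+-M-\varepsilon)}\ \ge\ \int_Bh(\nu_{y_i^+}(a,b))\,db\ -\ C\,\frac{\varphi(y_i^+-M)}{\varphi(y_i^+-M-\varepsilon)} .
$$
The integral converges to $\int_Bh(\nu_+(a,b))\,db>0$. The last ratio tends to zero because $W'\to\infty$. So $J(a,y_i^+)>0$ for large $i$, a contradiction.

If the infimum is not attained, apply the same argument along $y_i^-$, with the signs of $F$ and $U$ reversed. ∎

**Proof of Corollary 9.** Under Assumption 1, combine (1) with Theorem 8(b).

Under the alternative condition on $U$, Steps 1–3 above still apply, since they use only that $\varphi$ is a positive density. So an invariant $S$ contains no descendant, and $\nu_y=\nu$ does not depend on $y$. By (3), the law of $Y$ given $X_S=a$ is the conditional law of $F(a,N_R)$ convolved with the law of $U$.

Divide characteristic functions on the dense set where that of $U$ is nonzero, and extend by continuity. For almost every $a$, this shows that the conditional law $\pi_a$ of $F(a,N_R)$ is the same in all environments. Thus, for almost every $a\in A$ and every Borel set $T\subseteq\mathbb R$,
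$$
\int_{\{b:\,F(a,b)\in T\}}h(\nu(a,b))\,db=H(a)\,\pi_a(T)\le0 .
$$
Suppose $S$ omits a parent. Choose such an $a$ for which $F(a,\cdot)$ has non-compact range and $h(\nu(a,\cdot))\ne0$ almost everywhere. Let $T$ be the complement of the compact set $\{F(a,b):|b|\le r\}$. The domain of integration is a nonempty open subset of $\{|b|>r\}$. The integral is then positive, a contradiction. ∎

## C Proofs for Section 6

By Theorem 8, it suffices in each case to decide whether a tail contrast exists.

**Proof of Corollary 10.** (i) The contrasts are the multiples of $q_1-q_0$. The function $\log(q_1/q_0)$ is a polynomial of degree at most two, with Hessian $\Sigma_0^{-1}-\Sigma_1^{-1}$. If this matrix is positive definite, then $\{q_1<q_0\}$ is nonempty and bounded. Otherwise the polynomial is concave in some direction, so any point where it is negative lies on a half-line where it is negative. Thus $q_1-q_0$ is a tail contrast exactly when $\Sigma_1\succ\Sigma_0$. Exchanging the two environments gives the other case.

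(ii) Each ratio $q_e/q_0$ is a product, over the targets $j$, of positive coercive functions of $n_j$. Each factor is bounded below by a positive constant. If every covariate is a target, then $\sum_eq_e/q_0$ is coercive, and $\sum_e(q_e-q_0)$ is a tail contrast. If $j$ is never a target, the sign of a contrast does not depend on $n_j$. Its negative set is then empty or unbounded. ∎

**Proof of Theorem 11.** The contrasts are the functions $q_0(n)\sum_jg_j(n_j)$ with $g_j\in G_j$. Write $m_j=m(g_j)$ and $t_j=t(g_j)$.

*Sufficiency.* If $\sum_j\rho_j<1$, choose admissible $g_j$ and numbers $\rho_j'>m_j/(m_j+t_j)$ with $\sum_j\rho_j'<1$. Rescale each $g_j$ so that $m_j=\rho_j'$. Then $g_j+m_j\ge0$ everywhere, and its lower limit at infinity is $m_j+t_j>1$. When $|n|$ is large, some $|n_j|$ is large, so
$$
\sum_jg_j(n_j)\ge1-\sum_j\rho_j'>0 .
$$
This gives a tail contrast.

*Necessity.* Let $q_0\sum_jg_j$ be a tail contrast whose negative set lies in $\{|n|\le r\}$. No $g_j$ vanishes identically, since the negative set would then be empty or unbounded. Each $g_j$ has mean zero under $q_0$, so $m_j>0$.

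Fix $i$ and $|u|>r$. Taking the infimum over the other coordinates gives
$$
g_i(u)\ge\sum_{j\ne i}m_j .\tag{5}
$$
So every $g_i$ is admissible, every $m_i$ is finite, and $m_i+t_i\ge\sum_jm_j$. Hence $\rho_i\le m_i/\sum_jm_j$. Summing over $i$ gives $\sum_i\rho_i\le1$. ∎

**Proof of Corollary 12.** (i) After standardising the coordinates, the likelihood ratio of environment $j$ is
$$
\ell_j(u)=\alpha_j^{-1}\exp\big(\tfrac12(1-\alpha_j^{-2})u^2\big).
$$
If $\alpha_j>1$, it is coercive, so $\rho_j=0$. If $\alpha_j<1$, the admissible functions are the positive multiples of $1-\ell_j$. That function has $m=\alpha_j^{-1}-1$ and $t=1$, so $\rho_j=1-\alpha_j$.

Only the boundary case $\sum_j\rho_j=1$ remains. In that case some $\alpha_i<1$, and every admissible $g_i$ lies strictly below its limit $t_i$. If a tail contrast existed, (5) would give $m_i+t_i>\sum_jm_j$. The preceding proof would then yield $\sum_j\rho_j<1$, a contradiction.

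(ii) The logistic density is $1/(4\cosh^2(u/2))$. With $c=\cosh(\delta/2)$ and $s=\sinh(\delta/2)$, the two likelihood ratios are
$$
\ell_\pm(u)=\big(c\mp s\tanh(u/2)\big)^{-2}.
$$
The function $g_*=\frac12(\ell_++\ell_-)-1$ is even and convex as a function of $\tanh(u/2)$. So $m(g_*)=s^2/c^2$ and $t(g_*)=\cosh\delta-1=2s^2$.

Replacing $g$ by $\frac12(g(u)+g(-u))$ does not increase $m$ and does not decrease $t$. If $t(g)>0$, the result is a positive multiple of $g_*$. If $t(g)=0$, the ratio defining $\rho_j$ equals $1$. Hence $g_*$ is optimal, and
$$
\rho_j=\frac1{1+2c^2}=\frac1{2+\cosh\delta}.
$$
Theorem 11 now gives the claim. ∎

**Proof of Theorem 13.** *Existence of $\lambda^*$.* Let $Z$ be standard Gaussian on $\mathbb R^d$, with density $\phi$. Let $\mathcal V$ be the span of the functions $z\mapsto\exp\langle\mu_e,z\rangle$, which is closed under translation. The contrasts at strength $\lambda$ are exactly the functions $\phi(n)\psi(\lambda n)$ with $\psi\in\mathcal V$ and $\mathbb E\,\psi(\lambda Z)=0$.

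Suppose $\psi$ gives a tail contrast at strength $\lambda$, and let $0<\lambda'<\lambda$. The continuous function $z\mapsto\mathbb E\,\psi(z+\lambda'Z)$ has mean zero under $\mathcal N(0,(\lambda^2-\lambda'^2)I)$. It therefore vanishes at some $z_0$, and $\psi(z_0+\cdot)$ gives a tail contrast at strength $\lambda'$. The set of universal strengths is thus closed downwards. Let $\lambda^*$ be its supremum, or $0$ if it is empty.

(i) If $\mu_0$ is interior to $P$, then $\max_e\langle\mu_e-\mu_0,n\rangle\ge\varepsilon|n|$ for some $\varepsilon>0$. So $\sum_eq_e/q_0$ is coercive for every $\lambda$, and $\sum_e(q_e-q_0)$ is a tail contrast.

(ii) Let $h=\sum_ec_eq_e$ be a tail contrast, scaled so that its positive coefficients sum to $1$. On the ray $n=\lambda\mu_e+tu$, $t\ge0$,
$$
\frac{q_{e'}(n)}{q_e(n)}=\exp\Big(-\tfrac12\lambda^2|\mu_{e'}-\mu_e|^2+t\lambda\langle u,\mu_{e'}-\mu_e\rangle\Big).\tag{6}
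$$
If $\mu_e$ is a vertex, choose $u$ so that the inner product is negative for every $e'\ne e$. Then $h/q_e\to c_e$ along the ray, so $c_e\ge0$.

The negative coefficients sum to $-1$. Hence $k\ge1$, and some $c_e\le-1/k$. The corresponding $\mu_e$ is not interior to $P$, so some $u\ne0$ makes every inner product in (6) nonpositive. For large $t$,
$$
0\le h/q_e\le-1/k+\exp(-\lambda^2\Delta^2/2).
$$
Therefore $\lambda^2\Delta^2\le2\log k$.

(iii) By (i), the vertices of a simplex together with an interior point form a universal design of size $d+2$.

Suppose there are at most $d+1$ environments. Then some nonconstant affine function $n\mapsto\langle\beta,n\rangle-c$ has the same absolute value at every $\lambda\mu_e$. Indeed, if the means lie in a hyperplane, take a function vanishing on it. Otherwise they are affinely independent, and we prescribe the values $1,-1,\dots,-1$.

Rescale this function so that $\beta_j=1$ for some $j$, and set
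$$
X_i=N_i\ \ (i\ne j),\qquad X_j=\sum_{i\ne j}\beta_iX_i+N_j,\qquad Y=(X_j-c)^2+U .
$$
The variable $X_j-c$ is Gaussian with a common variance, and its means agree up to sign. So $Y$ has the same law in every environment.

(iv) Write $q_1,q_2,q_3$ for the vertex densities and $q_{ij}$ for the midpoint densities. With $w_i=\sqrt{q_i}$ and $\theta=\exp(\lambda^2/8)$, we have $q_{ij}=\theta w_iw_j$.

Suppose $\theta<2$, and take $h=\sum_iq_i-\sum_{i<j}q_{ij}$. At a given point $n$, order the indices so that $w_1\ge w_2\ge w_3$. The vertices affinely span the plane, so $w_3/w_1\to0$ as $|n|\to\infty$. Hence
$$
h\ge(1-\theta/2)(w_1^2+w_2^2)-2\theta w_1w_3>0
$$
for large $|n|$, and $h$ is a tail contrast.

Suppose $\theta>2$, and let $h=\sum_ic_iq_i+\sum_{i<j}c_{ij}q_{ij}$ be a contrast that is nonnegative outside a ball. As in (ii), $c_i\ge0$. Applying (6) along the outward normal at each midpoint gives $c_i+c_j+\theta c_{ij}\ge0$. Summing these three inequalities and using $\sum c_{ij}=-\sum c_i$ gives $(2-\theta)\sum_ic_i\ge0$. So every $c_i$ is zero. The $c_{ij}$ are then nonnegative with sum zero, and $h=0$.

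The threshold is therefore $\theta=2$, that is, $\lambda^*=\sqrt{8\log2}$. ∎
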